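# Space–Approximation Trade-offs for Max-AND-SAT in Data Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

In Max-AND-SAT, a stream of at most $m$ conjunctions over $n$ Boolean variables arrives, and the goal is to satisfy as many as possible. Vu (COCOON 2022) proved that deciding in one pass whether the optimum is 1 or 2 takes $\Omega(mn)$ bits. We ask how much space is saved by settling for a $1/\alpha$ approximation. For every fixed $\delta>0$, we prove the following.

- For clauses of $k$ literals, a single-pass $1/\alpha$ approximation needs $n2^k/(\alpha^{1+\delta}\operatorname{poly}(k))$ bits, provided that $\alpha\le 2^k/\operatorname{poly}(k)$ and $n\ge\alpha^\delta\operatorname{poly}(k)$. Uniform sampling estimates the optimum with $O(n2^k/\alpha)$ stored clauses when $\alpha\geq 3$, so it is nearly optimal.
- In terms of $m$, a single pass needs $m/(\alpha^{1+\delta}\operatorname{polylog} m)$ bits, provided that this quantity is large and $n\ge\alpha^\delta\operatorname{polylog} m$. The hard clauses have at most $\log m$ literals, and storing $O(m/\alpha)$ clauses always suffices.
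- For clauses of unrestricted size, deciding in $p$ passes whether the optimum is 1 or $t$ needs $\Omega(mn/(pt^2\log^2m))$ bits, provided that $n\ge Cpt\log^4m$ for a large constant $C$. For one pass and $t\le\sqrt m$, this is tight up to logarithmic factors.

The first two bounds hold both for estimating the optimum and for finding an assignment. They rest on a lemma showing that $\Omega(KN)$ bits are needed to detect a $2K$-wise independent string, of length at most $2^{K}/16$, each of whose symbols is hidden in a block of $N$ random symbols. The lemma has no dependence on the alphabet size.

## 1 Introduction

**Problem overview.** An instance of Max-AND-SAT consists of at most $m$ clauses over $n$ Boolean variables. Each clause is a conjunction of literals on distinct variables, and $\mathrm{OPT}$ is the largest number of clauses satisfied by one assignment. Max-$k$-AND is the case in which clauses have at most $k$ literals.

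For $\alpha\ge1$, a *$1/\alpha$ approximation* is either a number in $[\mathrm{OPT}/\alpha,\mathrm{OPT}]$, called an *estimate*, or an *assignment* that satisfies at least $\mathrm{OPT}/\alpha$ clauses.

**The data stream model.** The algorithm knows $n$ and the upper bound $m$, and it reads the clauses in an arbitrary order. Its output is a function of its final memory state and its random string, and must be correct with probability at least $2/3$. Space is measured in bits, and our lower bounds do not charge for the random string. As in [22], no clause appears twice.

**Motivation and past work.** Vu [22] showed that Max-SAT has a $1-\varepsilon$ approximation in $\tilde O(n/\varepsilon^3)$ space. For Max-AND-SAT, in contrast, he showed that one pass needs $\Omega(mn)$ space to separate $\mathrm{OPT}=1$ from $\mathrm{OPT}=2$. That result does not address ratios of $1/2$ or below.

A saving linear in $\alpha$ is easy: cut the stream into about $\alpha$ pieces and solve each piece. One might hope for a quadratic saving, because two related problems have one. These are estimating the largest frequency in a stream (see [1, 14]) and estimating the independence number of a graph from its edges [12]. Max-AND-SAT is the independent set problem in the graph of conflicting clauses, with vertices arriving one at a time. Cormode, Dark and Konrad [5] study vertex arrivals for explicit and geometric graphs.

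For fixed $k$, the sublinear-space regime of Max-$k$-AND is well understood. Logarithmic space gives a ratio of $(1-o_k(1))2^{-(k-1)}$ [2], and any fixed ratio above $2^{-(k-1)}$ needs $\Omega(n)$ space [4]. Linear lower bounds began with Kapralov and Krachun [16], and they now follow from any integrality gap of the basic LP [6, 20]. These results treat $k$ as a constant. They leave a gap between $\Omega(n)$ and the roughly $n2^k/\alpha$ space used by sampling.

Superlinear memory bounds are known for learning dense parities, with and without noise [19, 8]. Garg, Kothari and Raz [9] give memory–sample trade-offs for detecting sparse planted constraints. We are not aware of an earlier result that determines the dependence on $k$ and $\alpha$ for Max-$k$-AND.

**Main results.** Our first theorem says that sampling is nearly optimal. Below, $C_1,C_2,C_3$ are sufficiently large absolute constants. The constants hidden by $\Omega$ are also absolute.

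**Theorem 1.** *Let $d\ge2$ be an integer and let $\alpha\ge1$. Suppose that $2^k\ge C_1\alpha k^{2d+2}$ and $n\ge C_1k^3\alpha^{1/d}\log(2\alpha n)$. Every single-pass $1/\alpha$ approximation for Max-$k$-AND, whether it outputs an estimate or an assignment, uses*
$$\Omega\!\left(\frac{n2^k}{\alpha^{1+1/d}\,k^{2d+5}}\right)$$
*space. This holds even for streams of at most $n2^k$ clauses.*

The parameter $d$ may grow. Fix $\gamma>0$, let $\alpha\le2^{(1-\gamma)k}$, and take $d=2+\lfloor\sqrt{k/\log k}\rfloor$. For large $k$, and $n$ large in terms of $k$, the bound becomes $n2^{k-O(\sqrt{k\log k})}/\alpha$.

In terms of the stream length, we obtain the following.

**Theorem 2.** *Let $d\ge2$ be an integer, $\alpha\ge1$ and $m\geq 2$. Suppose that $n\ge C_2\alpha^{1/d}\log^4m$ and $m\ge C_2\alpha^{1+1/d}\log^{2d+6}m$. Every single-pass $1/\alpha$ approximation for Max-AND-SAT, whether it outputs an estimate or an assignment, uses*
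$$\Omega\!\left(\frac{m}{\alpha^{1+1/d}\log^{2d+5}m}\right)$$
*space. This holds even if all clauses have at most $\log m$ literals.*

In particular, for no constant $c>0$ is there an algorithm using $\tilde O(mn/\alpha^{1+c}+n)$ space for all parameters. To see this, take $\alpha=\sqrt m$, let $n$ be a sufficiently small power of $m$, and let $d$ be a large constant.

The promise problem in [22] behaves differently. When its gap is widened, the saving is quadratic.

**Theorem 3.** *Let $2\le t\le m$ and suppose that $n\ge C_3\,pt\log^4m$. Every $p$-pass algorithm that decides whether $\mathrm{OPT}=1$ or $\mathrm{OPT}=t$ for Max-AND-SAT uses $\Omega\big(mn/(pt^2\log^2m)\big)$ space.*

With $t=\lfloor\alpha\rfloor+1$, this applies to $1/\alpha$ estimates. So when $n=\omega(\log^4 m)$, Vu's bound extends, up to a $\log^2m$ factor, to every constant ratio and every constant number of passes.

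The main step toward Theorems 1 and 2 is Lemma 6, a statement of the "bounded independence plus noise" type [13]. Its proof starts from the decomposition of Forbes and Kelley [7], who bound the resulting terms by second moments over a binary alphabet. Our alphabet has nearly $2^k$ symbols, and the signal is a rare exact match, so second moments lose too much. We instead bound very high moments of a dual function. Bounded independence makes that function *global*, in the sense of [17, 18], with constants that do not depend on the alphabet.

**Other results.** For comparison, we record three upper bounds. They use standard ideas.

**Theorem 4.** *The following single-pass algorithms exist.*

1. *For $1\le\alpha\le m$, a deterministic $1/\alpha$ approximation for Max-AND-SAT that stores $O(m/\alpha)$ clauses and outputs both an estimate and an assignment.*
2. *For $3\le\alpha\le2^k$, a $1/\alpha$ estimate for Max-$k$-AND in $O((n2^k/\alpha)\,k\log n)$ space. With $O(\alpha k\log n)$ more bits, it also outputs an assignment.*
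3. *For $2\le t\le m$, an algorithm that decides whether $\mathrm{OPT}=1$ or $\mathrm{OPT}=t$ in $O(mn/t^2+n\log m)$ space.*

We do not determine the space needed for a $1/\alpha$ estimate when clauses have unrestricted size and $m$, $n$ and $\alpha$ are polynomially related. There, a gap remains between Theorems 2 and 3 and the upper bound $O(mn/\alpha)$.

**Notation and preliminaries.** Logarithms are in base 2. A random string is *$K$-wise independent* if every set of at most $K$ of its symbols is jointly uniform.

A function $g$ of independent random variables $a_1,\dots,a_M$ has a unique *Efron–Stein decomposition* $g=\sum_{S\subseteq[M]}g_S$. Here $g_S$ depends only on $a_S=(a_i)_{i\in S}$ and has mean zero in each of these variables.

In a *protocol*, players with private coins take turns, in a fixed order, writing on a shared blackboard. We write $\Pi$ for the transcript, and $\Pi_z$ for its distribution on input $z$.

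**Hellinger distance.** Let $h^2(P,Q)=1-\sum_\pi\sqrt{P(\pi)Q(\pi)}$. Then $h$ is a metric, $h^2$ is jointly convex, and total variation distance is at most $\sqrt2\,h$. We use three more facts.

- **(H1)** If $b$ is a uniform bit and $Y$ has law $P_b$ given $b$, then $h^2(P_0,P_1)\le I(b;Y)\le2h^2(P_0,P_1)$. The first inequality is in [1]. The second follows from $I(b;Y)\le\frac12\sum(P_0-P_1)^2/(P_0+P_1)$.
- **(H2)** (Cut-and-paste [1].) Split the players into two groups, with inputs $x$ or $x'$ for the first and $y$ or $y'$ for the second. Then $h(\Pi_{xy},\Pi_{x'y'})=h(\Pi_{xy'},\Pi_{x'y})$.
- **(H3)** (Jayram [14].) If every player holds one bit, then $h^2(\Pi_{\mathbf 0},\Pi_z)=O\big(\sum_{i:z_i=1}h^2(\Pi_{\mathbf 0},\Pi_{\mathbf e_i})\big)$ for every input $z$, where $\mathbf e_i$ is the $i$-th unit vector. The constant is absolute.

**Organization.** Section 2 proves Theorem 4. Section 3 proves Theorems 1 and 2, and Section 4 proves Theorem 3. The proof of a moment inequality is in the appendix.

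## 2 Streaming Algorithms for Max-AND-SAT

*Proof of Theorem 4 (1).* Cut the stream into $\lfloor\alpha\rfloor$ pieces of $O(m/\alpha)$ clauses. Solve each piece exactly, and keep the largest satisfiable set of clauses found so far. Some piece contains at least $\mathrm{OPT}/\alpha$ of the clauses satisfied by an optimal assignment. ∎

*Proof of Theorem 4 (2).* Let $\theta=\alpha2^{-k-1}$. Count the number $m'$ of clauses, and draw $O(n/\theta)$ independent uniform samples by reservoir sampling. Let $\mu(x)$ and $\hat\mu(x)$ be the fractions of the stream and of the sample satisfied by $x$. Let $\mu^*$ and $\hat\mu^*$ be their maxima. By a Chernoff bound and a union bound, with probability at least $0.99$,
$$|\hat\mu(x)-\mu(x)|\le\tfrac14\max\{\mu(x),\theta\}\qquad\text{for all }x.$$

Suppose that $\hat\mu^*\ge3\theta/4$, and let $\hat x$ attain it. Then $\mu^*\ge\mu(\hat x)\ge\theta/2$, and so $\mu(\hat x)\ge\frac23\hat\mu^*\ge\frac13\mu^*$. We output $\hat x$ and the estimate $\frac23\hat\mu^*m'$.

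Otherwise $\mu^*<\theta$. A $k$-wise independent assignment has $\mathbb E\mu\ge2^{-k}=2\theta/\alpha$, so $2^{-k}m'$ is a valid estimate. Since $\mu<\theta$ always, such an assignment has $\mu\ge\theta/\alpha$ with probability at least $1/\alpha$. To output an assignment, evaluate $\lceil3\alpha\rceil$ independent ones during the stream and take the best. Each needs $O(k\log n)$ bits for its seed and counter. ∎

*Proof of Theorem 4 (3).* Select each clause with probability $\min\{1,6/(t-1)\}$ and keep it for the next $2m/(t-1)$ arrivals. Answer $t$ if an arriving clause can be satisfied together with a kept clause, and answer 1 otherwise.

If $t$ clauses can be satisfied together, then at least half of the $t-1$ gaps between their positions are at most $2m/(t-1)$. So we find a pair with probability at least $1-e^{-3}$. With probability at least $0.99$, only $O(m/t^2+\log m)$ clauses are kept at any time. We abort if this limit is exceeded. ∎

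## 3 Space Lower Bounds for Max-$k$-AND

**Detecting a hidden string.** Let $\Sigma=\mathbb F_2^b$ and $B=2^b$, and let $y$ be a random string in $\Sigma^T$. We consider two distributions on sequences $a=(a_1,\dots,a_T)$ of *blocks* $a_j\in\Sigma^N$.

- *Null:* all $TN$ entries are independent and uniform.
- *Planted:* draw $a$ from the null distribution and draw $y$. For each $j$ independently, overwrite a uniformly chosen entry of $a_j$ with $y_j$.

An *$s$-bit program* reads the blocks in order and finally accepts or rejects. After each block it is in one of at most $2^s$ states. Its transitions are arbitrary functions of the position, the state and the entire block.

We need a moment inequality. It is a variant of the Rosenthal-type inequalities for $U$-statistics [10] and of the inequalities behind global hypercontractivity [17, 18]. The appendix has a proof.

**Lemma 5.** *Let $q\ge2$. Let $g=\sum_Sg_S$ be the Efron–Stein decomposition of a function of independent finite-valued variables $a_1,\dots,a_M$. Then*
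$$\mathbb E|g|^q\le\sum_{J\subseteq[M]}\mathbb E\big[Y_J^{q/2}\big],\qquad\text{where}\quad Y_J=\sum_{S\supseteq J}(4q^2)^{|J|}(3q)^{|S\setminus J|}\,\mathbb E\big[\,|g_S|^2\mid a_J\big].$$

Our main lemma is the following.

**Lemma 6.** *Suppose that $K\geq 1$, that $y$ is $2K$-wise independent, and that $N\ge400$ and $s\le KN/200$. Then the acceptance probabilities of an $s$-bit program under the null and planted distributions differ by at most $T2^{-K}$.*

For $u,z\in\Sigma$, let $\Delta(u,z)=B\cdot\mathbf 1[u=z]-1$. This has mean zero in each argument. It also equals $\sum_\chi\chi(u)\chi(z)$, summed over the nontrivial characters of $\Sigma$. Define
$$\psi_j(y,a)=\frac1N\sum_{r=1}^N\Delta(y_j,a_{j,r}),\qquad\psi_S=\prod_{j\in S}\psi_j.$$
Given $y$, the planted distribution has density $\prod_j(1+\psi_j)$ with respect to the null distribution. Until the end of the proof of Lemma 6, $a$ has the null distribution and is independent of $y$.

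**Claim 7.** *Under the assumptions of Lemma 6, let $\mathcal S$ be a family of $K$-element subsets of $[T]$, and let $\varphi:\Sigma^T\to[0,1]$. Put*
$$g(a)=\mathbb E_y\Big[\varphi(y)\sum_{S\in\mathcal S}\psi_S(y,a)\Big].$$
*Then $\|g\|_q\le4^{-K}$ for $q=N/200$.*

*Proof.* For $z\in\Sigma^S$, let $f_S(z)=\mathbb E_y\big[\varphi(y)\prod_{j\in S}\Delta(y_j,z_j)\big]$. We first show that for every $U\subseteq[T]$ with $|U|\le K$, and every fixed $z_U$,
$$\sum_{S\in\mathcal S,\ S\supseteq U}\mathbb E_{z_{S\setminus U}}\big[f_S(z)^2\big]\le4^{|U|}.\tag{1}$$

The *support* of a character of $\Sigma^T$ is the set of positions at which it is nontrivial. Expand the factors with $j\in U$ using the definition of $\Delta$, and expand the others into characters. Since $\mathbb P(y_I=z_I)=B^{-|I|}$ for $I\subseteq U$, we get
$$f_S(z)=\sum_{I\subseteq U}(-1)^{|U\setminus I|}f_{S,I}(z),\qquad f_{S,I}(z)=\sum_{\operatorname{supp}\chi=S\setminus U}\mathbb E\big[\varphi(y)\chi(y)\mid y_I=z_I\big]\,\chi(z).$$

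Fix $I$, and consider all the characters that occur here as $S$ varies. They are distinct. The supports of any two of them, together with $I$, cover at most $2(K-|U|)+|I|\le2K$ positions, and both supports avoid $I$. Hence these characters are orthonormal under the law of $y$ conditioned on $y_I=z_I$. Parseval's identity in $z$ and Bessel's inequality in $y$ give
$$\sum_S\mathbb E_{z_{S\setminus U}}\big[f_{S,I}^2\big]\le\mathbb E\big[\varphi^2\mid y_I=z_I\big]\le1.$$
The triangle inequality over the $2^{|U|}$ sets $I$ proves (1).

Now view $g$ as a function of the $TN$ independent entries $a_{j,r}$. We have
$$g(a)=\sum_{S\in\mathcal S}\ \sum_{r\in[N]^S}N^{-K}f_S\big((a_{j,r_j})_{j\in S}\big).$$
Each term has mean zero in each of its $K$ entries, and different terms use different sets of entries. So this is the Efron–Stein decomposition of $g$.

Let $J$ be a set of entries. Then $Y_J=0$ unless $|J|\le K$ and the entries lie in distinct blocks. In that case, each $S$ containing these blocks has $N^{K-|J|}$ choices of $r$ that agree with $J$. By (1),
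$$Y_J\le(4q^2)^{|J|}(3q)^{K-|J|}\cdot N^{-2K}N^{K-|J|}\,4^{|J|}=\Big(\frac{16q^2}{N^2}\Big)^{|J|}\Big(\frac{3q}N\Big)^{K-|J|}\le\Big(\frac{3q}N\Big)^K.$$
The case $J=\emptyset$ says that $\|g\|_2^2\le N^{-K}$. Therefore
$$\sum_J\mathbb EY_J=(4q^2+3q)^K\|g\|_2^2\le\Big(\frac{3q}N\Big)^K\Big(1+\frac{4q}3\Big)^K\le\Big(\frac{3q}N\Big)^K2^{qK},$$
where the last step uses $q\ge2$. By Lemma 5,
$$\mathbb E|g|^q\le\Big(\frac{3q}N\Big)^{K(q/2-1)}\sum_J\mathbb EY_J\le\Big(\frac{12q}N\Big)^{Kq/2}.$$
The claim follows because $12q/N\le1/16$. ∎

*Proof of Lemma 6.* As in [7], expand the density and group the sets of size at least $K$ by their $K$-th smallest element. Let $\mathcal S_i$ be the family of $K$-element sets with maximum $i$. Then
$$\prod_{j=1}^T(1+\psi_j)=1+\sum_{0<|S|<K}\psi_S+\sum_{i=1}^T\Big(\sum_{S\in\mathcal S_i}\psi_S\Big)\prod_{j>i}(1+\psi_j).$$
Multiply by the indicator that the program accepts $a$, and take the expectation over $a$ and $y$. The left side gives the planted acceptance probability, and the term 1 gives the null acceptance probability. The terms with $0<|S|<K$ vanish, because $\mathbb E_y\psi_S=0$ for every $a$.

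Consider the $i$-th remaining term. Let $v(a)$ be the state after block $i$. Let $\varphi_v(y)\in[0,1]$ be the probability of accepting from state $v$ when the later blocks are planted with $y$. Integrating over the later blocks shows that the term equals $\mathbb E_a[g_{v(a)}(a)]$, where
$$g_v(a)=\mathbb E_y\Big[\varphi_v(y)\sum_{S\in\mathcal S_i}\psi_S(y,a)\Big].$$
By Claim 7, its absolute value is at most
$$\mathbb E\max_v|g_v|\le\Big(\sum_v\mathbb E|g_v|^q\Big)^{1/q}\le2^{s/q}\,4^{-K}\le2^{-K}.$$
Summing over $i$ completes the proof. ∎

**Encoding an assignment as a string.** We obtain $y$ by applying a linear code to an expanding family of variable sets. This construction is familiar from integrality gaps, for example [21]. Assume the hypotheses of Theorem 1 and set
$$V=k\lfloor n/k\rfloor,\qquad T=\lceil100\alpha V\rceil,\qquad K=\Big\lfloor\frac{V}{80k^3\alpha^{1/d}}\Big\rfloor.$$
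We use only $V\ge n/2$ of the variables. For large $C_1$, we have $K\ge\log(16T)$ and $2d+2\le k$.

Take a maximal linear code in $\mathbb F_2^k$ with minimum distance at least $2d+2$. Let the rows of $A\in\mathbb F_2^{b\times k}$ be a basis of it. By maximality, the balls of radius $2d+1$ around the codewords cover $\mathbb F_2^k$. Hence
$$B=2^b\ge2^k/k^{2d+2}.\tag{2}$$

Split the $V$ variables into $k$ equal parts. A *scope* is a $k$-tuple whose $i$-th variable lies in the $i$-th part. For a scope $e$ and an assignment $x\in\mathbb F_2^V$, let $x_e\in\mathbb F_2^k$ be the restriction of $x$ to $e$.

**Claim 8.** *There are distinct scopes $e_1,\dots,e_T$ such that, for uniform $x\in\mathbb F_2^V$, the string $y=(Ax_{e_1},\dots,Ax_{e_T})$ is $2K$-wise independent.*

*Proof.* Choose the scopes independently and uniformly. Call a set of $z\geq 1$ indices *bad* if each of its scopes has at least $2d+2$ variables that also occur in other scopes of the set.

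Reveal the $kz$ positions of these scopes one at a time. A variable that occurs $c\ge2$ times causes $c-1\ge c/2$ repetitions. So in a bad set, at least $(d+1)z$ positions repeat an earlier variable. Given the past, each position does so with probability at most $kz/V$. For $z\le2K$, the probability that a bad set of size $z$ exists is therefore at most
$$\binom Tz\binom{kz}{(d+1)z}\Big(\frac{kz}V\Big)^{(d+1)z}\le\Big(275\,\alpha k^{2d+2}\Big(\frac zV\Big)^d\Big)^z\le4^{-z}.$$
The first inequality uses $T\le101\alpha V$ and $d+1\ge3$. The second uses $z/V\le1/(40k^3\alpha^{1/d})$ and $d\ge2$. Since $\sum_z4^{-z}<1$, we can fix scopes with no bad set of size at most $2K$. They are distinct, because two equal scopes form a bad set.

Consider a linear form $\sum_{j\in S}\lambda_j^\top Ax_{e_j}$ with $1\le|S|\le2K$ and all $\lambda_j\ne0$. For some $j\in S$, the scope $e_j$ shares fewer than $2d+2$ variables with the others. The vector $\lambda_j^\top A$ has weight at least $2d+2$, so one of its variables is not cancelled. Thus the form is nonzero, and hence unbiased. This proves $2K$-wise independence. ∎

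**Putting it all together.**

*Proof of Theorem 1.* Let $N=\lfloor BV/T\rfloor$. By (2) and the hypothesis on $2^k$, we have $N\ge400$ and $N\ge B/(200\alpha)$. Take $y$ from Claim 8.

We turn a block $a_j$ into clauses as follows. For every $c\in\mathbb F_2^k$ such that $Ac$ occurs in $a_j$, we create the conjunction "$x_{e_j}=c$" once. There are no duplicates, and the total number of clauses is at most $TN2^k/B\le n2^k$.

An assignment $x'$ satisfies exactly one clause of block $j$ if $Ax'_{e_j}$ occurs in $a_j$. In that case we say that it satisfies the block. Otherwise it satisfies no clause of the block.

Under the planted distribution, the assignment $x$ that defines $y$ satisfies all $T$ blocks. Under the null distribution, a fixed assignment satisfies each block independently with probability at most $N/B\le V/T$. It satisfies $6V$ or more blocks with probability at most $\binom T{6V}(V/T)^{6V}\le2^{-6V}$. So, except with probability $2^{-5V}$, every assignment satisfies fewer than $6V$ blocks.

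Suppose that a $1/\alpha$ approximation uses at most $KN/400$ bits. Place each index $j$ in a first or a second part by a fair coin. Consider the following test, which reads the first part and then the second.

1. Run the algorithm on the clauses of the first part.
2. If it outputs an estimate, accept exactly when the estimate is at least $6V$.
3. If it outputs an assignment, keep its final state, which determines the assignment. Accept exactly when the assignment satisfies at least $6V$ blocks of the second part.

Under the null distribution, the test accepts with probability at most $1/3+2^{-5V}$.

For the planted distribution, fix the blocks and consider the random split. A set of at least $24V$ indices has at least a quarter of its members in each part, except with probability $2e^{-3V}$, by Hoeffding's inequality. Except with probability $2^{V+1}e^{-3V}$, this holds for the set of satisfied blocks of every assignment that satisfies at least $24V$ blocks.

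On that event, the first part has optimum at least $T/4\ge25\alpha V$. A correct estimate is then at least $25V$. A correct assignment satisfies at least $25V$ blocks, and hence more than $6V$ blocks of the second part. So the test accepts with probability at least $2/3-2^{V+1}e^{-3V}$.

The two acceptance probabilities differ by more than $1/4$. Fix the split and the algorithm's random string so that this remains true. The test's counter needs at most $K\le KN/400$ bits, so the test is a $(KN/200)$-bit program. Reordering $y$ preserves $2K$-wise independence. Lemma 6 thus bounds the difference by $T2^{-K}\le1/16$, a contradiction.

The space therefore exceeds $KN/400$, which is $\Omega\big(n2^k/(\alpha^{1+1/d}k^{2d+5})\big)$ by (2). ∎

*Proof of Theorem 2.* Let $n'=\lceil C_1\alpha^{1/d}\log^4m\rceil$ and $k=\lfloor\log(m/n')\rfloor$. Then $k\le\log m$ and $m/2<n'2^k\le m$. If $C_2\ge4C_1^2$, then $n'\le n$, $2\alpha n'\le m$, and $2^k\ge C_1\alpha\log^{2d+2}m$. So Theorem 1 applies with $n'$ variables and gives the stated bound. ∎

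## 4 Space Lower Bound for Clauses of Unrestricted Size

The hard instance has $\lfloor m/t\rfloor$ groups of $t$ clauses. The question is whether some group is free of conflicts. This structure resembles the Tribes function [15], and we analyze it by information complexity [1]. A direct sum bounds the information only on groups that do have conflicts. We pass to the other groups by stopping a protocol once it reveals too much, an idea related to the comparison of one-sided and two-sided information in [11].

**One variable.** Each of $t$ players holds a symbol in $\{+,-,0\}$, which stands for a positive literal, a negative literal, or no literal. Symbols are drawn according to a *type*.

- A symbol of type $+$ is uniform on $\{+,0\}$.
- A symbol of type $-$ is uniform on $\{-,0\}$.
- A symbol of type $*$ is drawn from the equal mixture of these two distributions.

Fix a protocol. When the symbols $X=(X_1,\dots,X_t)$ are independent of type $\sigma$, let $\Pi^\sigma$ be the law of the transcript and let $I^\sigma=I(X;\Pi)$. The first step of the next proof follows [3].

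**Lemma 9.** *For all $\sigma,\sigma'\in\{+,-,*\}$, we have $h^2(\Pi^\sigma,\Pi^{\sigma'})=O(I^++I^-)$.*

*Proof.* Let type 0 mean the constant symbol 0, with transcript law $\Pi^0$. For $Q\subseteq[t]$, let $\Pi_Q^{\sigma,\sigma'}$ be the transcript law when the players in $Q$ draw from type $\sigma$ and the others draw from type $\sigma'$. The players can draw privately, so (H2) and (H3) apply with types as inputs.

Under type $+$, convexity and (H1) show that replacing $X_i$ by 0 moves the transcript law by at most $I(X_i;\Pi)$ in $h^2$. By independence, these quantities sum to at most $I^+$. Hence (H3) gives $h^2(\Pi^+,\Pi_Q^{+,0})=O(I^+)$ for every $Q$. In the same way, $h^2(\Pi^-,\Pi_Q^{0,-})=O(I^-)$.

Both families include $\Pi^0$. So all these laws are within distance $O(\sqrt{I^++I^-})$ of $\Pi^0$. By (H2),
$$h^2(\Pi_Q^{+,-},\Pi^0)=h^2(\Pi_Q^{+,0},\Pi_Q^{0,-})=O(I^++I^-).$$
Finally, $\Pi^*$ is the average of $\Pi_Q^{+,-}$ over a uniformly random $Q$. Convexity and the triangle inequality finish the proof. ∎

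**One group.** Let $\ell=\lfloor n/2\rfloor$. We define a distribution $D_j$ on $t\times\ell$ matrices $X$, where player $i$ holds row $i$. First choose $\omega\in\{+,-,*\}^\ell$ by placing stars on a uniformly random $j$-element set $S$ and independent uniform signs elsewhere. Then draw all entries independently, using type $\omega_v$ in column $v$.

**Lemma 10.** *Let $j\le\ell/2$. Fix a protocol, let $P_j$ be its transcript law under $D_j$, and let $I_j=I(X;\Pi\mid\omega)$ under $D_j$. Then*

1. *$h^2(P_j,P_{j+1})=O(I_j/\ell)$;*
2. *under $D_j$, we have $I(X;\Pi)\le O(I_j)+j\log\ell$.*

*Proof.* The columns $X^v$ are independent given $\omega$, so $\sum_vI(X^v;\Pi\mid\omega)\le I_j$.

Fix $S$, a column $v\notin S$, and the types $\omega_{-v}$ of the other columns. The players can draw those columns privately. This gives a one-variable protocol, for which $(I^++I^-)/2$ equals $I(X^v;\Pi\mid\omega_v)$ under this conditioning. Let $\eta_v$ be the largest $h^2$ distance among its three transcript laws. By Lemma 9,
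$$\mathbb E\sum_{v\notin S}\eta_v=O(I_j).$$

We obtain $D_{j+1}$ from $D_j$ by turning a uniformly random non-star type into a star. Convexity gives part 1.

For part 2, note that $I(X;\Pi)\le I(\omega;\Pi)+I_j$. The signs are independent given $S$. So the chain rule and (H1) give
$$I(\omega;\Pi)\le H(S)+\sum_vI(\omega_v;\Pi\mid\omega_{-v},S)\le j\log\ell+2\,\mathbb E\sum_{v\notin S}\eta_v.\qquad∎$$

**Lemma 11.** *Let $1\le r\le\ell/2$. Suppose that a protocol with $F$ messages distinguishes $D_r$ from $D_0$, with error at most $0.1$ on each. Then $I(X;\Pi)+F=\Omega(\ell/r^2)$, where the information is measured under $D_r$.*

*Proof.* Let the messages be $M_1,\dots,M_F$. Given the inputs and the earlier messages, the law $G_i$ of $M_i$ depends only on the earlier messages and the speaker's input. We may assume that the speaker samples from $G_i$ with fresh coins.

Let $R_i$ be the law of $M_i$ under $D_r$ given only the earlier messages. Define it arbitrarily on histories of probability zero. Let $\lambda_i$ be the least nonnegative integer with $G_i(M_i)\le2^{\lambda_i}R_i(M_i)$, or $\infty$ if there is none.

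Under $D_r$, the chain rule gives $\sum_i\mathbb E\log\frac{G_i(M_i)}{R_i(M_i)}=I(X;\Pi)$. The negative part of each logarithm has expectation at most 1, since $u\log(1/u)\le1$ on $[0,1]$. Hence
$$\mathbb E\sum_i\lambda_i\le I(X;\Pi)+2F.$$

Let $L=\lceil20(I(X;\Pi)+2F)\rceil$, and modify the protocol. The speaker writes $(M_i,\lambda_i)$ if $\lambda_1+\dots+\lambda_i\le L$. Otherwise she writes only "stop", and the answer is $D_0$. By Markov's inequality, the error under $D_r$ grows by at most $0.05$. The error under $D_0$ does not grow.

On every input, a new transcript with $f$ completed messages has probability at most $2^L\prod_{i\le f}R_i(M_i)$. There are $F+1$ values of $f$, and at most $2^{L+F}$ sequences $(\lambda_i)$ for each. So the new transcript $\Pi'$ satisfies, under *every* input distribution,
$$I(X;\Pi')\le\log\sum_\pi\max_x\mathbb P(\Pi'=\pi\mid X=x)\le\log\big((F+1)2^{2L+F}\big)\le3L.$$
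In particular, $I(X;\Pi'\mid\omega)\le3L$ under every $D_j$.

Apply Lemma 10 (1) to the new protocol for $j=0,\dots,r-1$. Its transcript laws under $D_0$ and $D_r$ are at Hellinger distance $O(r\sqrt{L/\ell})$. Their total variation distance is at least $0.75$. Hence $L=\Omega(\ell/r^2)$. ∎

*Proof of Theorem 3.* By running a constant number of copies, assume that the algorithm has error at most $0.01$. Let $s$ be its space. Set $W=\lfloor m/t\rfloor$ and $r=\lceil8\ln(100m^2)\rceil$. For large $C_3$, we have $r\le\ell/2$.

Given $W$ matrices, turn each row into a clause on $\ell$ common variables. To the clauses of matrix $u$, append the literals that spell a label for $u$ on $\lceil\log m\rceil$ further variables. The labels are distinct, so clauses from different matrices conflict. Player $i$ holds row $i$ of every matrix. Running the algorithm on the players' clauses in turn gives a protocol with $pt$ messages of $s$ bits.

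Two rows of a matrix conflict in a given star column with probability $1/8$. If all matrices come from $D_r$, then every pair of clauses conflicts, except with probability $m^2(7/8)^r\le0.01$. In that case $\mathrm{OPT}=1$ and there are no duplicates. If instead one matrix comes from $D_0$, then $\mathrm{OPT}=t$, and duplicates occur with probability at most $m^22^{-\ell}\le0.01$.

Let all matrices $X^{(1)},\dots,X^{(W)}$ be independent samples of $D_r$. They remain independent given all their types and the algorithm's random string. Under this conditioning, the quantities $I(X^{(u)};\Pi)$ therefore sum to at most $pts$.

We now build a protocol for one matrix. Choose a uniform index $u$, the types of the other matrices according to $D_r$, and the random string. The players use their input as matrix $u$ and draw their other rows privately. On average over these choices, $I_r\le pts/W$, and the errors under $D_0$ and $D_r$ are each at most $0.02$. By Markov's inequality, some fixed choice has $I_r\le4pts/W$ and both errors at most $0.08$.

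Lemma 10 (2) and Lemma 11 give
$$\frac{pts}W+r\log\ell+pt=\Omega\Big(\frac{\ell}{r^2}\Big).$$
Since $r=O(\log m)$ and $n\ge C_3pt\log^4m$, the last two terms on the left total at most half of the right side when $C_3$ is large. Therefore
$$s=\Omega\Big(\frac{W\ell}{ptr^2}\Big)=\Omega\Big(\frac{mn}{pt^2\log^2m}\Big).\qquad∎$$

## A Omitted Proofs

*Proof of Lemma 5.* We prove the lemma for functions with values in any finite-dimensional real Hilbert space $\mathcal H$, with norm $|\cdot|$.

We begin with one variable. The Hessian of $|u|^q$ has operator norm at most $q^2|u|^{q-2}$. By Taylor's theorem,
$$|u+z|^q\le|u|^q+q|u|^{q-2}\langle u,z\rangle+\tfrac{q^2}2|z|^2(|u|+|z|)^{q-2}.$$
Since $|u|+|z|\le(1+1/q)\max\{|u|,q|z|\}$, the last term is at most $\frac{3q^2}2|z|^2|u|^{q-2}+(2q)^q|z|^q$. For fixed $u$ and a mean-zero random vector $Z$, convexity of $w\mapsto w^{q/2}$ now gives
$$\mathbb E|u+Z|^q\le\big(|u|^2+3q\,\mathbb E|Z|^2\big)^{q/2}+\mathbb E|2qZ|^q.\tag{3}$$

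We use induction on $M$. The case $M=0$ is an equality. For $M\ge1$, write $g=u+Z$, where $u=\sum_{S\not\ni M}g_S$ and $Z=\sum_{S\ni M}g_S$. Applying (3) in the variable $a_M$ gives
$$\mathbb E|g|^q\le\mathbb E|G|^q+\mathbb E|2qZ|^q.$$
Here $G=(u,\sqrt{3q}\,Z)$ is regarded as a function of $a_1,\dots,a_{M-1}$ with values in $\mathcal H\oplus L^2(a_M;\mathcal H)$. Its Efron–Stein components satisfy
$$|G_S|^2=|g_S|^2+3q\,\mathbb E_{a_M}|g_{S\cup\{M\}}|^2.$$
So the induction hypothesis bounds $\mathbb E|G|^q$ by $\sum_{J\not\ni M}\mathbb E[Y_J^{q/2}]$.

For each fixed value of $a_M$, the function $2qZ$ has components $2q\,g_{S\cup\{M\}}$. Apply the induction hypothesis and average over $a_M$. This bounds $\mathbb E|2qZ|^q$ by $\sum_{J\ni M}\mathbb E[Y_J^{q/2}]$. Adding the two bounds proves the lemma. ∎
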